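# Double descent in expectation for linear regression with random sign projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach computed the almost sure limit of the risk of minimum norm least squares with $n$ observations and $m$ random projections, and conjectured that the expected risk approaches it at rate $1/n$. We determine when the expected risk converges at all. The data and the projections are Rademacher, and the covariance matrix is fixed and well conditioned, with generic eigenvectors and no eigenvalue of very high multiplicity. Let the dimension be $d\sim\gamma n$ with $\gamma>1$, and let $m\sim\delta n$. If $1/3<\delta<\max\{3,\gamma/(\gamma-1)\}$, the expected bias and variance both equal $2^{(\Psi+o(1))n^2}$ for an explicit $\Psi>0$. Outside the closure of this interval, both converge to their almost sure limits.

## 1 Introduction

The test error of an unregularized model often peaks when the number of parameters reaches the number of observations, and then falls again [2, 10]. Bach [1] derived such a double descent curve for a single prediction problem by increasing the number $m$ of random projections of the covariates. His formulas hold almost surely for all sub-Gaussian entries, and their only singularity is at $m=n$. His experiments use Rademacher variables and uniformly random eigenvectors. From them he conjectured that the expected risk converges to the same curve at rate $O(1/n)$ [1, Section 7].

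Existing results do not decide whether this expectation converges. The non-asymptotic equivalents of [4, 5] hold with high probability. Results in expectation use rotational invariance [8], assume a small-ball condition that excludes discrete laws [14], condition on a good event [6], or concern bounded quantities such as orthogonal projectors [7]. Large deviations of the ridgeless risk are studied in [19].

We show that the conjecture fails on an interval of ratios $m/n$, and we identify the interval. With $\gamma=\lim d/n>1$ and $\delta=\lim m/n$, define
$$
\Psi=\min\{1,\delta\}\big(2\gamma+\max\{2\gamma,\delta\}\big)-\gamma(1+\delta)=
\begin{cases}\gamma(3\delta-1)&\text{if }\delta\le1,\\ \gamma(3-\delta)&\text{if }1\le\delta\le2\gamma,\\ \gamma-(\gamma-1)\delta&\text{if }\delta\ge2\gamma.\end{cases}
$$
For a typical fixed problem, the expected risk is $2^{(\Psi+o(1))n^2}$ if $\Psi>0$, and it converges to the formula of [1] if $\Psi<0$.

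Here is a heuristic for $m<n$. If only $m$ observations are distinct, the least-squares system is effectively square. There are about $2^{2dm}$ such systems, and for a generic covariance the worst should have a singular value of about $2^{-2dm}$. Its risk is about $2^{4dm}$ and its probability is about $2^{-d(n+m)}$. The product is $2^{d(3m-n)}$. We must show that this system exists for most covariances, and that no other configuration contributes more.

We proceed in the following order.

- Section 2 describes the model. Section 3 states the random matrix estimates, which are proved in the appendix.
- Section 4 bounds the expected risk from above, and shows that divergence can only come from data and projection matrices of equal rank.
- Section 5 proves the matching lower bound.
- Section 6 combines the two bounds into our main result, Proposition 7.

## 2 High-dimensional set-up

We observe $y=X\theta_*+\varepsilon\in\mathbb R^n$, where $X=ZT$ and $T=\Sigma^{1/2}$. The noise is independent of everything else, with mean zero and covariance $\sigma^2I$, $\sigma>0$. Given $S\in\mathbb R^{d\times m}$, the estimator is $\hat\theta=S(XS)^+y$, where $^+$ denotes the pseudo-inverse. Put $A=TS(ZTS)^+$. The excess risk averaged over the noise is $\mathcal R=\mathcal R^{\rm var}+\mathcal R^{\rm bias}$, with
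$$
\mathcal R^{\rm var}=\sigma^2\|A\|_F^2,\qquad \mathcal R^{\rm bias}=\|(AZ-I)T\theta_*\|^2 .
$$
Our assumptions are the following.

- **(A1)** $Z\in\{\pm1\}^{n\times d}$ and $S\in\{\pm1\}^{d\times m}$ are uniformly distributed.
- **(A2)** As $n\to\infty$, $d/n\to\gamma>1$ and $m/n\to\delta>0$.
- **(A3)** $T=UDU^\top$, where $U$ is a uniformly random orthogonal matrix and $D$ is deterministic and diagonal, with entries in $[1/K,K]$. The spectral measure of $\Sigma$ converges to $\mu$. The vector $\theta_*$ is uniform on the unit sphere, and $U,\theta_*,Z,S$ are independent.
- **(A4)** The largest atom $\pi=\max_x\mu(\{x\})$ satisfies $\gamma(1-\pi)>\min\{1,\delta\}$.

Assumption (A4) holds for every atomless $\mu$, however close $K$ is to one.

Assumption (A3) only serves to define a typical problem. The pair $(\Sigma,\theta_*)$ is drawn once and then held fixed, and we study $\mathbb E_{Z,S}\,\mathcal R$. "With high probability" means with probability tending to one over $(U,\theta_*)$.

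We recall [1, Proposition 4], which applies under (A1)–(A3). Let ${\rm df}_j={\rm tr}[\Sigma^j(\Sigma+\kappa I)^{-j}]$ and $B_j=\kappa^j\theta_*^\top\Sigma(\Sigma+\kappa I)^{-j}\theta_*$, where $\kappa$ solves ${\rm df}_1=\min\{m,n\}$. Almost surely,
$$
\begin{aligned}
\delta<1:&\quad \mathcal R^{\rm var}\sim\frac{\sigma^2m}{n-m},&&\mathcal R^{\rm bias}\sim\frac{nB_1}{n-m},\\
\delta>1:&\quad \mathcal R^{\rm var}\sim\frac{\sigma^2{\rm df}_2}{n-{\rm df}_2}+\frac{\sigma^2n}{m-n},&&\mathcal R^{\rm bias}\sim\frac{nB_2}{n-{\rm df}_2}+\frac{nB_1}{m-n}.
\end{aligned}\tag{1}
$$
The right-hand sides have finite deterministic limits, which we call $\mathcal R_\infty^{\rm var}$ and $\mathcal R_\infty^{\rm bias}$.

**Notation.** We write $s_j(M)$ for the $j$-th largest singular value, $\|M\|=s_1(M)$, and $P_L$ for the orthogonal projector onto $L$. The constants $c,C>0$ may change from line to line. They depend on the fixed parameters but not on $n$, which is always taken large.

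## 3 Random matrix tools

### 3.1 Sign matrices

We use three standard facts. In the last two, $Y$ is a uniform $N\times\ell$ sign matrix, $N/n$ and $\ell/n$ have positive limits, and $\eta>0$ is fixed.

**(F1)** A nonzero integer matrix $M$ of rank $r$ satisfies $\|M^+\|\le\|M\|^{r-1}$. Indeed, the product of its nonzero squared singular values is the sum of its squared $r\times r$ minors, which is at least one.

**(F2)** We have $\mathbb P(\|Y\|>C\sqrt n)\le e^{-cn}$. If $\ell\le(1-\eta)N$, then also $\mathbb P(s_\ell(Y)\le c\sqrt n)\le e^{-cn}$ [16].

**(F3)** If $j\le(1-\eta)\min\{N,\ell\}$, then $\mathbb P(s_j(Y)\le c\sqrt n)\le e^{-cn^2}$.

Fact (F3) follows by the method of [9]. The functions $\sum_is_i(Y)$ and $\sum_{i<j}s_i(Y)$ are convex and $O(\sqrt n)$-Lipschitz. By Talagrand's inequality [17], each is within $\xi n^{3/2}$ of its median outside an event of probability $4e^{-c\xi^2n^2}$. By the Marchenko–Pastur law, their difference exceeds some $c_1n^{3/2}$ with probability tending to one. It therefore exceeds $c_1n^{3/2}/2$ with probability $1-e^{-cn^2}$. This difference is at most $Cn\,s_j(Y)$.

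Facts (F1) and (F2) do not bound the moments of $Z^+$, since they allow a value $e^{cn\log n}$ with probability $e^{-cn}$. The next result rules this out.

**Proposition 1.** *Under (A1) and (A2), $\mathbb E[(\sqrt n\|Z^+\|)^a]=O(1)$ for every fixed $a>0$.*

Let $p_N(L)$ be the probability that $N$ independent uniform vectors of $\{\pm1\}^d$ span exactly $L$.

**Proposition 2.** *The following hold uniformly over $N,\ell,r=O(n)$.*

*(a) At most $2^{r\max\{N,\ell\}+o(n^2)}$ sign matrices of size $N\times\ell$ have rank at most $r$.*

*(b) $\sum_{\dim L=r}p_N(L)^{1/2}\le2^{(r\max\{2d,N\}-dN)/2+o(n^2)}$.*

Part (a) is only a tool here. The rank bound of [11] has an unspecified constant in the exponent, and our thresholds depend on that constant, so we include a proof.

### 3.2 Random eigenvectors

Let $L,W$ be nonzero subspaces with orthonormal bases $Q_L,Q_W$. Let $s(L,W)$ be the singular value of $Q_L^\top TQ_W$ of index $\min\{\dim L,\dim W\}$. It is symmetric in $L$ and $W$, and
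$$
s(L,W)=\min_{w\in W,\ \|w\|=1}\|P_LTw\|\qquad\text{if }\dim L\ge\dim W .
$$

**Proposition 3.** *Assume (A2) and (A3), and fix $0<\rho'<\gamma(1-\pi)$. The following hold for all $t>0$ and all deterministic subspaces of dimension at most $\rho'n$.*

*(a) $\mathbb P(s(L,W)\le t)\le C^nt^{|\dim L-\dim W|+1}$.*

*(b) If $x_1,x_2$ are deterministic orthonormal vectors, $M$ is a deterministic matrix, and $\dim V_1,\dim V_2\ge4$, then*
$$
\mathbb P\big(\|P_{V_1}Tx_1\|\le t,\ \|P_{V_2}Tx_2-MTx_1\|\le t\big)\le C^nt^{\dim V_1+\dim V_2-5}.
$$

## 4 Upper bounds on the expected risk

In this section $L$ is the row space of $Z$ and $W$ is the column space of $S$. Let
$$
\mathcal E=\{{\rm rank}\,Z={\rm rank}\,S\}.
$$

### 4.1 Rare configurations

**Proposition 4.** *Assume (A1)–(A4), and let $\mathcal B$ be an event depending only on $(Z,S)$. With high probability,*
$$
\mathbb E_{Z,S}[\mathcal R1_{\mathcal E}]\le2^{\Psi n^2+o(n^2)},\qquad \mathbb E_{Z,S}[\mathcal R1_{\mathcal B\setminus\mathcal E}]\le2^{o(n^2)}\,\mathbb P(\mathcal B).
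$$

**Proof.** Put $\alpha=1-1/n$. By (A4) and Proposition 3(a),
$$
\mathbb E_U\,s(L,W)^{-\alpha}\le C^n\ \text{ on }\mathcal E,\qquad \mathbb E_U\,s(L,W)^{-2\alpha}\le C^n\ \text{ off }\mathcal E.\tag{2}
$$
For the second bound, we first shrink the larger subspace until the dimensions differ by one, which can only decrease $s(L,W)$.

In particular $s(L,W)>0$ almost surely. In the factorization $ZTS=(ZQ_L)(Q_L^\top TQ_W)(Q_W^\top S)$, the first factor is injective and the last is surjective. Hence $\|(ZTS)^+\|\le\|Z^+\|\|S^+\|/s(L,W)$. With (F1) and $s(L,W)\le K$, this gives
$$
\mathcal R\le e^{O(n\log n)}s(L,W)^{-2}.\tag{3}
$$

We now use $(\sum x_i)^a\le\sum x_i^a$ for $0<a\le1$. Every nonzero probability of an event in $(Z,S)$ is at least $2^{-d(n+m)}$, so raising it to the power $\alpha$ changes it by a factor $e^{O(n)}$. Grouping the pairs $(Z,S)$ by $(L,W)$, we get from (2), (3) and Proposition 2(b)
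$$
\mathbb E\big[(\mathbb E_{Z,S}[\mathcal R1_{\mathcal E}])^{\alpha/2}\big]\le e^{O(n\log n)}\sum_{r\le\min\{n,m\}}\ \sum_{\dim L=\dim W=r}\sqrt{p_n(L)p_m(W)}\le2^{\Psi n^2/2+o(n^2)} .
$$
Summing over individual pairs $(Z,S)$ gives in the same way
$$
\mathbb E\big[(\mathbb E_{Z,S}[\mathcal R1_{\mathcal B\setminus\mathcal E}])^{\alpha}\big]\le e^{O(n\log n)}\,\mathbb P(\mathcal B).
$$
Both claims follow from Markov's inequality. ∎

### 4.2 Convergence when the ranks differ

**Proposition 5.** *Assume (A1)–(A4) and $\delta\ne1$. Then $\mathbb E_{Z,S}[\mathcal R^{\rm var}1_{\mathcal E^c}]\to\mathcal R_\infty^{\rm var}$ in probability, and likewise for the bias. Moreover $\mathbb P(\mathcal E)\le e^{-cn^2}$.*

**Proof.** Let $k=\lfloor\eta n\rfloor$ for a small fixed $\eta>0$. Define
$$
\mathcal B=\{s_{m+k}(Z)\le c\sqrt n\}\ \text{ if }\delta<1,\qquad \mathcal B=\{s_{n+k}(S)\le c\sqrt n\}\ \text{ if }\delta>1 .
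$$
Then $\mathcal E\subset\mathcal B$, and $\mathbb P(\mathcal B)\le e^{-cn^2}$ by (F3). By Proposition 4, the contribution of $\mathcal B\setminus\mathcal E$ tends to zero.

It remains to show that $\mathcal R1_{\mathcal B^c}$ is bounded in $L^2$ with respect to all the randomness. The convergence (1) then holds in $L^1$ on $\mathcal B^c$, and passes to conditional expectations. We have $\mathcal R\le C(1+n\|A\|^2)(1+\|Z\|^2/n)$, and (F2) bounds all fixed moments of $\|Z\|/\sqrt n$ and $\|S\|/\sqrt n$. So it suffices to bound all fixed moments of $\sqrt n\|A\|1_{\mathcal B^c}$.

*Under-parameterized regime.* Let $L'$ be spanned by the top $m+k$ right singular vectors of $Z$. For every $y$, we have $Ay=Tw$ with $w\in W$ and $\|ZTw\|\le\|y\|$. Off $\mathcal B$, we also have $\|ZTw\|\ge c\sqrt n\,s(L',W)\|w\|$. Thus $\sqrt n\|A\|\le C/s(L',W)$.

*Over-parameterized regime.* Let $W'$ be spanned by the top $n+k$ left singular vectors of $S$. Off $\mathcal B$, every $y$ in the range of $Z$ satisfies
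$$
\|S^\top TZ^\top y\|\ge c\sqrt n\,s(L,W')\,\|y\|/\|Z^+\| .
$$
Thus $\sqrt n\|A\|\le C(\|S\|/\sqrt n)(\sqrt n\|Z^+\|)/s(L,W')$.

In both cases, Proposition 3(a) shows that, given $(Z,S)$, the denominator is below $t\le1$ with probability at most $C^nt^k=(C^{n/k}t)^k$. Its fixed negative moments are therefore bounded. Proposition 1 handles $Z^+$. ∎

## 5 Lower bound on the expected risk

The lower bound does not need (A4). Under (A4), the number $\rho$ below equals $\min\{1,\delta\}$, and $\Psi_\rho=\Psi$.

**Proposition 6.** *Assume (A1)–(A3) and $\pi<1$. Let*
$$
\rho=\min\{1,\delta,\gamma(1-\pi)\},\qquad\Psi_\rho=\rho\big(2\gamma+\max\{2\gamma,\delta\}\big)-\gamma(1+\delta).
$$
*For every $\xi>0$, with high probability, both $\mathbb E_{Z,S}\mathcal R^{\rm var}$ and $\mathbb E_{Z,S}\mathcal R^{\rm bias}$ are at least $2^{(\Psi_\rho-\xi)n^2}$.*

A direct second moment argument loses a factor $C^n$, so it only gives an exponentially small set of covariances. We instead reserve a subspace $F$ of dimension proportional to $n$ and attach a hyperplane of $F$ to each configuration. Near-singularity then means that a basis vector of $F$ lies close to one of these hyperplanes.

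**Proof.** Fix a small $\eta>0$, and let $k=\lfloor\eta n\rfloor$, $r=\lfloor(\rho-2\eta)n\rfloor$ and $d'=d-2k$. Proposition 3 applies to subspaces of dimension at most $r+k$. Put
$$
f_j=(e_{2j-1}-e_{2j})/\sqrt2,\qquad F={\rm span}(f_1,\dots,f_k),\qquad V_0={\rm span}(e_{2j-1}+e_{2j}:j\le k).
$$
For a sign matrix $Y$ with $d'$ columns, let $V(Y)$ be the direct sum of $V_0$ and the row space of $Y$, placed in the last $d'$ coordinates. Then $V(Y)\subset F^\perp$, and both $V(Y)$ and $V(Y)\oplus\mathbb Rf_j$ are spanned by sign vectors.

**First step: a well-separated family of subspaces.** Let $\ell\in\{r-k-1,r-k\}$, $J=\lceil2/(\gamma-1)\rceil$ and $b=\lfloor\ell/J\rfloor$. For small $\eta$ we have $\ell+b\le d'$.

For an $\ell\times d'$ sign matrix $Y$, let $\psi(Y)$ be the probability that appending $b$ independent uniform sign rows leaves the rank below $\ell+k$. For uniform $Y$, Proposition 2(a) gives $\mathbb E\psi\le2^{(k-b)d'+o(n^2)}$. Call $Y$ *typical* if it has rank $\ell$, $\|Y\|\le C\sqrt n$ and $\psi(Y)\le4\mathbb E\psi$. By (F2) and Markov's inequality, at least half of all matrices are typical.

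Let $Y,\tilde Y$ be independent uniform typical matrices. Set $V=V(Y)$, $\tilde V=V(\tilde Y)$ and $\tau(V,\tilde V)=s_k(P_{V^\perp}P_{\tilde V})$. Let $G$ be the matrix obtained by stacking $Y$ and $\tilde Y$, and let $P$ project onto $\ker Y$. Since $G-GP$ has rank at most $\ell$,
$$
s_{\ell+k}(G)\le s_k(GP)=s_k(\tilde YP)\le C\sqrt n\,\tau(V,\tilde V).
$$
By (F3), $\mathbb P(\tau(V,\tilde V)<c)\le e^{-cn^2}$. By (F1), $\tau(V,\tilde V)\ge e^{-Cn\log n}$ unless ${\rm rank}\,G<\ell+k$. To bound this last event, drop the conditioning on $\tilde Y$ at the cost of a factor two, and consider $J$ disjoint blocks of $b$ rows of $\tilde Y$. The probability is at most
$$
2(4\mathbb E\psi)^J\le2^{-dr+C_0\eta n^2},
$$
where $C_0$ depends only on $\gamma$.

We now define a random pair $\omega=(L,V)$, independent of $T$, with $\dim L=r$ and $\dim V=r-1$. The space $L$ is drawn as above with $\ell=r-k$.

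- If $\delta\le2\gamma$, we draw $V$ independently in the same way with $\ell=r-k-1$, and set $\chi=2$.
- If $\delta>2\gamma$, we take the fixed space $V=V_0\oplus\{x\in\mathbb R^{d'}:x_{r-k-1}=\dots=x_{d'}\}$, and set $\chi=1$. This space is also of the form $V(Y)$, and it contains $2^{r-1}$ sign vectors.

Put $\zeta=2^{-\chi(dr-C_0\eta n^2)}$. For independent copies $\omega,\tilde\omega$, the number $\tau=\max\{\tau(L,\tilde L),\tau(V,\tilde V)\}$ satisfies
$$
\mathbb P(\tau<c)\le e^{-cn^2},\qquad\mathbb P(\tau<e^{-Cn\log n})\le\zeta.\tag{4}
$$

**Second step: the hyperplanes.** By Proposition 3(a), almost surely $s(L,V\oplus\mathbb Rf_j)>0$ for all $\omega$ and $j$. There is then a unit vector $\nu_\omega\in L$, unique up to sign, with $P_VT\nu_\omega=0$. The vector $a_\omega=P_FT\nu_\omega$ satisfies
$$
0<s(L,V\oplus\mathbb Rf_j)\le|\langle a_\omega,f_j\rangle|,\qquad\|a_\omega\|\le K.\tag{5}
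$$
Fix $\omega,\tilde\omega$ with $\tau>0$. Write $\nu,\tilde\nu$ for their unit vectors, and let $\varphi$ be the angle between $a_\omega$ and $a_{\tilde\omega}$. We claim that
$$
\mathbb P_U(\sin\varphi\le t)\le(C/\tau)^nt^{cn}\qquad(0<t\le1).\tag{6}
$$
Put $h=t^{\eta/4}$. We may assume $4t\le h$, since (6) is otherwise trivial for large $C$. We distinguish two cases.

*The vectors $\nu,\tilde\nu$ are close: ${\rm dist}(\tilde\nu,\mathbb R\nu)\le h$.* Suppose first that $\tau=\tau(L,\tilde L)$. The vector $\tilde\nu$ belongs to the set of unit vectors $x\in\tilde L$ with $\|P_{L^\perp}x\|\le h$. This set lies in the product of a $k$-dimensional ball of radius $h/\tau$ and an $(r-k)$-dimensional unit ball. It therefore has an $h$-net of size $(C/\tau)^k(C/h)^{r-k}$. Some point $x$ of the net satisfies $\|P_{\tilde V}Tx\|\le Kh$. For a given $x$, this has probability at most $C^nh^{r-1}$ by Proposition 3(a).

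Suppose instead that $\tau=\tau(V,\tilde V)$. Let $V'\subset V^\perp$ be spanned by the top $k$ right singular vectors of $P_{\tilde V}P_{V^\perp}$. Since $T\nu\in V^\perp$ and $\|P_{\tilde V}T\nu\|\le Kh$, we get $s(V\oplus V',L)\le Kh/\tau$. By Proposition 3(a), this has probability at most $C^n(h/\tau)^k$.

Either way, the first case has probability at most $(C/\tau)^nh^{k-1}$.

*The vectors $\nu,\tilde\nu$ are not close.* By symmetry, suppose that $\|a_{\tilde\omega}\|\le\|a_\omega\|$. If $\sin\varphi\le t$, then $\|a_{\tilde\omega}-\lambda a_\omega\|\le Kt$ for some $\lambda\in[-1,1]$. Take $t$-nets of the unit spheres of $L$ and $\tilde L$, and of $[-1,1]$. This gives at most $(C/t)^{2r+1}$ triples $(x,\tilde x,\lambda')$, and one of them satisfies ${\rm dist}(\tilde x,\mathbb Rx)\ge h/2$ and
$$
\|P_VTx\|\le Ct,\qquad\|P_{\tilde V}T\tilde x\|\le Ct,\qquad\|P_FT(\tilde x-\lambda'x)\|\le Ct .
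$$
Write $\tilde x=c_1x+c_2x_2$, where $x_2\perp x$ is a unit vector and $c_2\ge h/2$. The last two inequalities imply
$$
\big\|P_{\tilde V\oplus F}Tx_2-c_2^{-1}(\lambda'P_F-c_1P_{\tilde V\oplus F})Tx\big\|\le Ct/h .
$$
By Proposition 3(b), each triple has probability at most $C^n(t/h)^{2r+k-7}$. As $2r+k\le2n$, the total is at most $C^nt^{k-8}h^{-2n}=C^nt^{k-8-\eta n/2}$. Adding the two cases proves (6).

Integrating (6) gives $\mathbb E_U[1/\sin\varphi]\le(C/\tau)^C$. Define
$$
\mathcal I(T)=\mathbb E_{\omega,\tilde\omega}\min\{1/\sin\varphi,\ 1/\zeta\}.
$$
Splitting according to the three ranges of $\tau$ in (4), we obtain
$$
\mathbb E_U\,\mathcal I(T)\le C+e^{-cn^2}e^{O(n\log n)}+1=O(1).\tag{7}
$$

**Third step: a basis vector is close to a hyperplane.** Fix $T$, let $u$ be uniform on the unit sphere of $F$, and set $g(u)=\mathbb P_\omega(|\langle a_\omega,u\rangle|\le\zeta\|a_\omega\|)$. A one-dimensional marginal of $u$ has density of order $\sqrt k$ near zero. A two-dimensional marginal has density at most $Ck$, and two strips of width $2\zeta$ at angle $\varphi$ meet in area $4\zeta^2/\sin\varphi$. Hence
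$$
\mathbb E_u\,g\ge c\sqrt k\,\zeta,\qquad\mathbb E_u\,g^2\le Ck\zeta^2\,\mathcal I(T).
$$
By the Cauchy–Schwarz inequality, the set $\mathcal G=\{g>0\}$ has measure $\phi\ge c/\mathcal I(T)$.

Let $u_1,\dots,u_k$ be a uniformly random orthonormal basis of $F$. Averaging a function over the directions orthogonal to a point is the spherical Radon transform. It vanishes on odd harmonics, and on harmonics of degree $2j$ it has eigenvalue $(-1)^j\prod_{i=1}^j\frac{2i-1}{k+2i-3}$ (see [12], which uses this spectrum for a sampling problem). Its norm on functions of mean zero is thus $1/(k-1)$. It follows that $\sum_j1_{\mathcal G}(u_j)$ has mean $k\phi$ and variance at most $2k\phi$. So no $u_j$ lies in $\mathcal G$ with probability at most $2/(k\phi)\le C\mathcal I(T)/k$.

Now replace $T$ by $OTO^\top$, where $O$ is an independent uniform orthogonal map of $F$, extended by the identity on $F^\perp$. This preserves the law of $T$ and each $\nu_\omega$, and it maps $a_\omega$ to $Oa_\omega$. Apply the previous paragraph with $u_j=O^\top f_j$. By (5) and (7), with probability $1-O(1/n)$ there are $\omega$ and $j$ such that
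$$
W=V\oplus\mathbb Rf_j\quad\text{satisfies}\quad0<s(L,W)\le K\zeta .\tag{8}
$$

**Fourth step: the risk.** Choose $(L,W)$ satisfying (8) as a function of $T$ alone. Suppose that $Z$ has row space $L$ and $S$ has column space $W$. Since $ZT$ is injective on $W$, the matrix $\Pi=AZ$ fixes $TW$. It also vanishes on $L^\perp$. So $\Pi$ is the projector onto $TW$ along $L^\perp$, and it depends only on $(T,L,W)$. From $\Pi P_LTw=Tw$ for $w\in W$, we get $\|\Pi\|\ge1/(K^2\zeta)$.

Therefore $\mathcal R^{\rm var}\ge\sigma^2\|\Pi\|^2/(nd)$. If $v$ is a top right singular vector of $(\Pi-I)T$, then $\mathcal R^{\rm bias}\ge K^{-2}(\|\Pi\|-1)^2\langle v,\theta_*\rangle^2$. Since $v$ is independent of $\theta_*$, we have $|\langle v,\theta_*\rangle|\ge1/n$ with high probability. Both expectations are then at least
$$
n^{-C}\zeta^{-2}\,p_n(L)\,p_m(W).
$$
Each of $L$ and $W$ is spanned by $r\le\min\{n,m\}$ sign vectors, so $p_n(L)\ge2^{-dn}$ and $p_m(W)\ge2^{-dm}$.

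For $\delta>2\gamma$ we improve the second bound. By (F2), at least half of the $2^{(r-1)(m-1)}$ sequences of $m-1$ sign vectors of $V$ span $V$. Each such sequence can be completed by one sign vector to span $W$, so $p_m(W)\ge2^{rm-dm-O(n)}$.

In both cases, the binary logarithm of our lower bound is at least
$$
r\big(2d+\max\{2d,m\}\big)-d(n+m)-4C_0\eta n^2-o(n^2).
$$
Taking $\eta$ small enough finishes the proof. ∎

## 6 The expected double descent curve

**Proposition 7.** *Assume (A1)–(A4), and let $\delta_+=\max\{3,\gamma/(\gamma-1)\}$. The following limits hold in probability over the problem $(\Sigma,\theta_*)$.*

*(a) If $1/3<\delta<\delta_+$, then*
$$
\frac1{n^2}\log_2\mathbb E_{Z,S}\mathcal R^{\rm var}\to\Psi>0,\qquad\frac1{n^2}\log_2\mathbb E_{Z,S}\mathcal R^{\rm bias}\to\Psi .
$$

*(b) If $\delta<1/3$ or $\delta>\delta_+$, then*
$$
\mathbb E_{Z,S}\mathcal R^{\rm var}\to\mathcal R_\infty^{\rm var},\qquad\mathbb E_{Z,S}\mathcal R^{\rm bias}\to\mathcal R_\infty^{\rm bias}.
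$$

**Proof.** The two cases are $\Psi>0$ and $\Psi<0$. For (a), combine Proposition 6 with Proposition 4, taking $\mathcal B$ to be the sure event. For (b), Proposition 4 shows that the contribution of $\mathcal E$ tends to zero, and Proposition 5 gives the limit of the rest. ∎

Several comments follow.

- **The conjecture of [1].** The experiment behind it has $\gamma=2$ and a spectrum with two atoms. For equal weights, $\rho=\min\{1,\delta\}$, so Proposition 6 gives divergence for all $1/3<\delta<3$. Since the bias diverges, this also happens without noise.

- **Universality.** For Gaussian $Z$ and $S$ and $m\le n-2$, the expected variance is exactly $\sigma^2m/(n-m-1)$. Thus the almost sure limit is the same for Gaussian and sign entries, while the limit of the expectation is not.

- **A repair.** By Proposition 5, conditioning on ${\rm rank}\,Z\ne{\rm rank}\,S$ restores convergence for every $\delta\ne1$. The excluded event has probability at most $e^{-cn^2}$. Simulations at large $n$ will not meet it, which is consistent with the plots in [1].

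- **Genericity is needed.** If $2^bT$ has integer entries, (F1) gives $\mathcal R\le2^{O(n(b+\log n))}$ for all $Z$ and $S$. So the growth in (a) cannot occur for $\Sigma=I$, or when $T$ is specified with $o(n)$ bits per entry.

- **The problem must be held fixed.** Let $d$ be even and $T$ non-scalar. Let all rows of $Z$ equal $z$ and all columns of $S$ equal $w$, with $z\perp w$. The variance is then at least a positive multiple of $(z^\top Tw)^{-2}$, which is not integrable in $U$. Averaging over $U$ as well therefore gives $+\infty$ for every $m$, and no threshold is visible.

## 7 Conclusion

For sign matrices and a generic fixed problem, the almost sure equivalents of [1] extend to expectations when $\delta<1/3$ or $\delta>\delta_+$. Between these values they fail by a factor $2^{(\Psi+o(1))n^2}$. We have not treated the two endpoints, the case $\gamma\le1$, or the upper bound without (A4). We also do not determine whether the conjectured rate $1/n$ holds where the expectation converges.

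## Appendix A: Proofs of the random matrix tools

### A.1 Moments of the pseudo-inverse

We prove Proposition 1 with a metric version of the dissociated-set argument from inverse Littlewood–Offord theory [18]. Let $Y=Z^\top$, with rows $y_1,\dots,y_d\in\{\pm1\}^n$. We claim that for every integer $h\ge1$,
$$
\mathbb P\big(\|Y^+\|\ge d^{2h+5}\big)\le2^{d-h(d-n)}.\tag{9}
$$
Put $t=d^{-2h-5}$. Given a subspace $H\subset\mathbb R^n$, call a set $J$ of coordinates *separated* if ${\rm dist}(w,H)>dt$ for every nonzero $w\in\{0,\pm1\}^n$ supported on $J$. Two distinct sign vectors within $dt$ of $H$ cannot then agree outside $J$. So a uniform sign vector is within $dt$ of $H$ with probability at most $2^{-|J|}$.

Suppose that $Y$ has rank $r$ and $s_r(Y)\le t$, with unit right singular vector $v$. The vectors $y_i-\langle y_i,v\rangle v$ span a space of dimension $r-1$. Choose $r-1$ of them with maximal volume. By Cramer's rule, the others are combinations of these with coefficients in $[-1,1]$. Hence every row is within $rt\le dt$ of the span $H$ of the $r-1$ corresponding rows.

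We show that $H$ has a separated set of size $h$. Otherwise take a maximal separated set $J$, with $|J|<h$, and put $P=P_{H^\perp}$. For each coordinate $j$ there is $w_j\in\{0,\pm1\}^n$, supported on $J$, with $\|P(e_j-w_j)\|\le dt$. The matrix $\Phi$ with columns $w_j$ satisfies $\|\Phi\|\le d$ and $\|P(I-\Phi)\|\le d^2t$.

The integer matrix $G=\Phi Y^\top$ has rank below $h$ and norm at most $d^2$, so $\|G^+\|\le d^{2h}$ by (F1). Also $\|PG\|\le\|PY^\top\|+d^3t\le2d^3t$. Take a unit vector $x\perp H$ in the row space of $Y$. Then $\Phi x$ lies in the range of $G$, and
$$
1=\|Px\|\le\|P(I-\Phi)x\|+\|PGG^+\Phi x\|\le3d^{2h+4}t<1,
$$
a contradiction.

There are at most $2^d$ choices for the rows spanning $H$, and at least $d-n$ other rows are independent of them. This proves (9). Summing over $h$ gives $\mathbb E\|Y^+\|^{2a}\le n^{C}$ for each fixed $a$. By (F2), $\sqrt n\|Y^+\|\le C$ outside an event of probability $e^{-cn}$. The Cauchy–Schwarz inequality concludes. ∎

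### A.2 Counting subspaces

We prove Proposition 2. The first step starts from the encoding of Rao and Yehudayoff [15, Lemma 5]. The second uses Bourgain's passage to iterated sums [3]. The third is a fingerprint argument in the style of Kleitman and Winston [13].

Fix a prime $p\ge5$ and $\eta>0$. We first prove the following statement for large $r$.

> $(\ast)$ If $G\in GL_r(\mathbb F_p)$ and $\mathcal X,\mathcal Y\subset\{\pm1\}^r$ satisfy $|\mathcal X||\mathcal Y|\ge2^{(1+\eta)r}$, then $x^\top Gy\in\{\pm1\}$ for at most a fraction $3/p$ of the pairs in $\mathcal X\times\mathcal Y$.

**First step.** Let $\epsilon=\eta/7$, and let $x$ be uniform on $\mathcal X$, where $|\mathcal X|=2^{\alpha r}$. Call coordinate $j$ *active* if both values of $x_j$ have conditional probability at least $\xi$ given $x_1,\dots,x_{j-1}$.

Every point of $\mathcal X$ has probability at least $2^{-r}$, so it takes the rarer value at no more than $r/\log_2(1/\xi)$ inactive coordinates. For a small fixed $\xi$, there are at most $2^{\epsilon r/2}$ choices for this set of coordinates. The set and the sequence of values at active coordinates determine $x$. Hence $x$ has at least $(\alpha-\epsilon)r$ active coordinates with probability at least $1-2^{-\epsilon r/2}$.

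Let $x'$ be the alternating sum modulo $p$ of $t$ independent copies of $x$, with $t$ even. Reveal the copies together, one coordinate at a time. Call a coordinate *rich* if it is active for at least $\epsilon t$ copies. This is known before the coordinate is revealed. Outside an event of probability $t2^{-\epsilon r/2}$, at least $(\alpha-2\epsilon)r$ coordinates are rich.

At a rich coordinate $j$, the nontrivial Fourier coefficients of the conditional law of $x'_j$ have modulus at most $\lambda^{\epsilon t}$, where $\lambda=\lambda(p,\xi)<1$. For a large fixed $t$, each value therefore has conditional probability at most $p^{-(1-\epsilon)}$. For any $z\in\mathbb F_p^r$, successive conditioning gives
$$
\mathbb E\prod_{j}1_{\{x'_j=z_j\}}\,p^{(1-\epsilon)1_{\{j\text{ rich}\}}}\le1 .
$$
So, after removing mass $o(1)$, the law of $x'$ has all atoms at most $p^{-(\alpha-3\epsilon)r}$. The same holds for the analogous sum $y'$, with $|\mathcal Y|=2^{\alpha'r}$.

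**Second step.** Let $e$ be a nontrivial additive character of $\mathbb F_p$. Two applications of Jensen's inequality, followed by the Cauchy–Schwarz inequality and Parseval's identity, give
$$
|\mathbb E\,e(x^\top Gy)|^{t^2}\le\mathbb E\,e(x'^\top Gy')\le o(1)+p^{(1-\alpha-\alpha'+6\epsilon)r/2}=o(1),
$$
uniformly in $G,\mathcal X,\mathcal Y$. Each value of $x^\top Gy$ thus has probability $1/p+o(1)$, which proves $(\ast)$.

**Third step.** Reduction modulo $p$ cannot increase the rank, so for (a) it suffices to count sign matrices of rank exactly $r$ over $\mathbb F_p$. Choose an invertible $r\times r$ submatrix $G^{-1}$ and its position, in at most $2^{r^2+O(n)}$ ways. The matrix is determined by the other rows $x_1,\dots,x_{N-r}$ and the other columns $y_1,\dots,y_{\ell-r}$, restricted to the columns and rows of this submatrix. For bounded $r$ there are only $2^{O(n)}$ choices. In general they must satisfy $x_i^\top Gy_{i'}\in\{\pm1\}$ for all $i,i'$.

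Let $\mathcal Y_i$ be the set of sign vectors $y$ compatible with $x_1,\dots,x_i$. At a cost of $2^{O(n)}$, fix the integer $0\le j\le r$ with $2^j\le|\mathcal Y_{N-r}|<2^{j+1}$, and fix the set of steps at which $|\mathcal Y_i|\le(3/p)|\mathcal Y_{i-1}|$. There are at most $r/\log_2(p/3)$ such steps, each with at most $2^r$ choices for $x_i$. At any other step, $(\ast)$ applied to $\mathcal Y_{i-1}$ and the set of possible $x_i$ leaves at most $2^{(1+\eta)r-j}$ choices. The binary logarithm of the count is therefore at most
$$
r^2+(r-j)(N-r)+j(\ell-r)+O\big((\eta+1/\log p)n^2\big).
$$
The first three terms sum to at most $r\max\{N,\ell\}$. Since $\eta$ and $p$ are arbitrary, (a) follows.

**Proof of (b).** Put $N'=\lceil N/2\rceil$. Then $p_N(L)^{1/2}\le2^{-dN/2}|L\cap\{\pm1\}^d|^{N'}$. Sum the last factor over the $r$-dimensional spaces $L$ spanned by sign vectors. The result counts pairs $(L,Y)$, where $Y$ is an $N'\times d$ sign matrix with rows in $L$. If $Y$ has rank $j$, then $L$ is determined by $Y$ and $r-j$ further sign vectors. By (a), the number of pairs is at most
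$$
\sum_{j\le r}2^{j\max\{d,N'\}+(r-j)d+o(n^2)}\le2^{r\max\{d,N'\}+o(n^2)} .\qquad∎
$$

### A.3 Small-ball estimates

We prove Proposition 3. Let $u$ be uniform on the unit sphere of a space of dimension $N\le d$, and let $j\le N-2$. The marginal density of $j$ coordinates of $u$, multiplied by the volume of the unit ball of $\mathbb R^j$, is at most $\Gamma(N/2)/[\Gamma((N-j)/2)\Gamma(j/2+1)]\le C^n$. Hence, for any linear map $M$ and vector $y$,
$$
\mathbb P(\|Mu-y\|\le t)\le C^n\big(t/s_j(M)\big)^j.\tag{10}
$$
Let $q=\lfloor\rho'n\rfloor$. By (A3) and compactness, there is $c>0$ such that every real number is at distance at least $c$ from at least $q+7$ diagonal entries of $D$.

**A negative moment.** Fix orthonormal $x_1,x_2$ with span $H$, and write
$$
P_{H^\perp}Tx_1=\beta_1u_1,\qquad P_{H^\perp}Tx_2=\beta_{12}u_1+\beta_2u_2,
$$
with $u_1,u_2$ orthonormal and $0\le\beta_1,\beta_2\le K$. We claim that
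$$
\mathbb E(\beta_1\beta_2)^{-q}\le C^n.\tag{11}
$$
The area $\beta_1\beta_2$ does not depend on the orthonormal basis of $H$. Let $x_1',x_2'$ be a rotated basis that diagonalizes the compression of $T$ to $H$, with eigenvalues $\lambda_1,\lambda_2$. Then $\beta_1\beta_2$ is the area spanned by $(T-\lambda_1I)x_1'$ and $(T-\lambda_2I)x_2'$. This last area is a $C$-Lipschitz function of three bounded parameters: the angle of rotation, $\lambda_1$ and $\lambda_2$.

For fixed parameters, the area equals $\|y_1\|\,{\rm dist}(y_2,\mathbb Ry_1)$, where $y_i=(D-\lambda_iI)g_i$ and $(g_1,g_2)$ is a uniform orthonormal pair. By (10),
$$
\mathbb P(\|y_1\|\le t)\le C^nt^{q+7},\qquad\mathbb P\big({\rm dist}(y_2,\mathbb Ry_1)\le t\mid g_1\big)\le C^nt^{q+5}.
$$
In the second bound, restricting to $g_1^\perp$ and projecting onto $y_1^\perp$ each lose at most one singular value. So the area has a negative moment of order $q+4$ bounded by $C^n$. A union bound over a $t$-net of the three parameters gives $\mathbb P(\beta_1\beta_2\le t)\le C^nt^{q+1}$, and (11) follows.

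**Proof of (b).** The law of $T$ is invariant under conjugation by orthogonal maps that fix $H$ pointwise. So $(u_1,u_2)$ is a uniform orthonormal pair in $H^\perp$, independent of the compression of $T$ to $H$ and of $\beta_1,\beta_{12},\beta_2$. Condition on these last quantities.

Given also $u_1$, which determines $Tx_1$, the second event in (b) has probability at most $C^n(t/\beta_2)^{\dim V_2-3}$ by (10). The first event has probability at most $C^n(t/\beta_1)^{\dim V_1-2}$. Multiplying these bounds and using (11) proves (b).

**Proof of (a).** We may assume that $a=\dim L\ge b=\dim W$ and that $t$ is small. For a unit vector $x$, write $Tx=(x^\top Tx)x+\beta u$. Here $u$ is uniform on the unit sphere of $x^\perp$ and independent of the two coefficients.

If $\|P_LTx\|\le t$, then $1/K\le x^\top Tx\le t+K\|P_{L^\perp}x\|$. So this event is empty unless $\|P_{L^\perp}x\|\ge c$. The $a$-th singular value of $P_L$ restricted to $x^\perp$ is exactly $\|P_{L^\perp}x\|$. Taking $x_1=x$ above gives $\beta\ge\beta_1\beta_2/K$. Thus (10) and (11) yield
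$$
\mathbb P(\|P_LTx\|\le t)\le C^nt^a .
$$
The unit sphere of $W$ has a $t$-net of size at most $C^nt^{-(b-1)}$. If $s(L,W)\le t$, some point $x$ of the net satisfies $\|P_LTx\|\le(K+1)t$. A union bound proves (a). ∎
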